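# The Memory Price of an Unknown Threshold in Quantile Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Liu and Shroff showed that, in finding $k$ arms from the top $\rho$ fraction with tolerance $\epsilon$ and error probability $\delta$, not knowing the threshold costs at most a logarithmic factor in samples. We show that the cost becomes exponential when memory is limited. Consider algorithms that hold one arm at a time and have $M$ memory states, and let $L=\log\frac{k}{\rho\delta}$. With a known threshold, $\Theta(L/\epsilon)$ states are necessary, and they suffice for the optimal sample complexity. With an unknown threshold, finishing in $T$ expected samples takes $\Theta\big(\frac L\epsilon+\frac{L^2}{\epsilon^2\log T}\big)$ states, for every $T$ above a fixed polynomial in $k/(\rho\delta\epsilon)$. When $L\to\infty$ and $L/\epsilon\ll M\ll L/\epsilon^{3/2}$, the optimal sample complexity is $\exp\big((1+o(1))\frac{L^2}{6\epsilon^2M}\big)$. Holding a second arm removes the blow-up. The results extend to finite arm sets.

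## 1 INTRODUCTION

**Background.** Quantile exploration asks for any $k$ arms that are nearly as good as the top $\rho$ fraction of a population. Ren, Liu and Shroff [1] treated two versions, in which the threshold of that fraction is known or unknown. Their algorithms keep at least $1/\rho$ arms under comparison, with statistics for each. In screening tasks such as hiring, however, candidates are often seen one at a time and cannot be recalled. We determine how far the memory can be reduced in this setting, and at what cost in samples.

The two versions behave very differently. Fix $k,\rho,\delta$ and allow $\alpha\log_2(1/\epsilon)$ bits of memory, where $1<\alpha<2$. With a known threshold, $\Theta(\epsilon^{-2})$ samples suffice. With an unknown threshold, the optimal number is $\exp(\Theta(\epsilon^{\alpha-2}))$.

**Model and Notations:** Rewards lie in $[0,1]$, and each arm's rewards are i.i.d. Every draw from the population gives a new, independent arm, whose mean has an unknown CDF $\mathcal F$. The threshold is $\lambda:=\sup\{x:\mathcal F(x)\le1-\rho\}$, so a drawn arm has mean at least $\lambda$ with probability at least $\rho$. An arm is *$[\epsilon,\rho]$-optimal* if its mean is at least $\lambda-\epsilon$, and *bad* otherwise. Logarithms are natural. Throughout, $\rho,\delta\le1/4$, $\epsilon\le1/6$, and
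$$L:=\log\frac{k}{\rho\delta}\ge\log16,\qquad T_0:=\Big(\frac{k}{\rho\delta\epsilon}\Big)^{10}.$$

An *$M$-state machine* has a state in $\{1,\dots,M\}$ and holds one arm. In each step it samples that arm, chooses its next state, and then keeps, discards or accepts the arm. A discarded or accepted arm is replaced by a fresh draw. The run ends at the $k$-th acceptance.

The choices follow an arbitrary randomized rule that depends only on the state, the reward and the number of arms accepted so far. This is the finite-memory model of Hellman and Cover [7]: randomness is free, and there is no external clock. Our lower bounds allow the free count of accepted arms, and our algorithms use it only to stop.

A *trial* is the time spent on one drawn arm. *Epoch* $j$ runs from the $(j-1)$-th acceptance to the $j$-th. The *sample complexity* is the worst-case expected number of samples, and is required to be finite.

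**Problem 1 (Q-IK).** Given $\lambda$, design a machine whose $k$ accepted arms are all $[\epsilon,\rho]$-optimal with probability at least $1-\delta$.

**Problem 2 (Q-IU).** Design one machine that has this guarantee for every population.

We write $M^*(T)$ for the fewest states that solve Q-IU with sample complexity at most $T$. We write $T^*(M)$ for the infimum of the sample complexities achievable for Q-IU with $M$ states.

## 2 RELATED WORKS

**Table 1: Earlier bounds and the bounds proved here.**

| Problem | Work | Arms held | States | Expected samples |
|---|---|---|---|---|
| Q-IK | [1] | $\Theta(1/\rho)$ | not counted | $\Theta\big(\frac k{\epsilon^2}(\frac1\rho+\log\frac k\delta)\big)$ |
| | **Thms 4, 8** | 1 | $\Theta(L/\epsilon)$ | the same |
| Q-IU | [1] | $\Theta(\frac1\rho\log\frac1\delta)$ | not counted | $O\big(\frac1{\epsilon^2}(\frac1\rho\log^2\frac1\delta+\frac k\rho+k\log\frac k\delta)\big)$ |
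| | **Cor. 11** | 1 | $\Theta\big(\frac L\epsilon+\frac{L^2}{\epsilon^2\log T}\big)$ | any $T\ge T_0$ |
| | **Cor. 11** | 1 | $M$ in regime (3) | $\exp\big((1+o(1))\frac{L^2}{6\epsilon^2M}\big)$ |
| | **Thm 10** | 1 | $O(L^2/\epsilon^2)$ | $O\big(\frac{kL}{\rho\epsilon^2}\log\frac k{\rho\delta\epsilon}\big)$ |
| | **Thm 12** | 2 | $O(L/\epsilon)$ | $O\big(\frac{k^2L^2}{\rho\delta\epsilon^2}\big)$ |

Goschin et al. [2] studied Q-IK for $k=1$, testing one arm at a time. After [1], the $\log^2\frac1\delta$ term for an unknown threshold was improved by Roy Chaudhuri and Kalyanakrishnan [3], Zhao et al. [4], and Gong and Sellke [5]. The last work obtains $O(\frac1{\rho\epsilon^2}\log\frac1\rho\log\frac1\delta)$ samples for $k=1$. None of these works restricts memory.

Assadi and Wang [6] found a most biased coin with a known gap and optimal sample complexity while storing one extra coin. They measure memory in stored arms and do not charge for counters.

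Finite-state testing and two-armed bandits were analyzed by Hellman and Cover [7, 8]. Our Theorem 4 is the analogue of their likelihood-ratio bound.

The closest work in technique is by Leighton and Rivest [9]. They used the Markov chain tree theorem to write state probabilities as ratios of polynomials with nonnegative coefficients. They deduced that estimating a coin's bias to mean squared error $\epsilon^2$ needs $\Omega(\epsilon^{-2})$ states, however many samples are taken. We borrow their representation. Their bound does not transfer to Q-IU, which $O(L/\epsilon)$ states can solve given enough samples. The new step here is a convexity argument that brings the number of samples into the bound.

The survey [11] notes that classical work mostly concerns the two endpoints of sample–memory curves. We know of no earlier state–sample trade-off for quantile exploration.

## 3 LOWER BOUND ANALYSIS

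Let $\sigma(y)=e^y/(1+e^y)$. An *arm of logit $y$* is a Bernoulli arm with mean $\sigma(y)$. In the instance $\mathcal I(\theta,\eta)$, a drawn arm has logit $\theta$ with probability $\rho$, and logit $\theta-\eta$ otherwise. We always require $\sigma(\theta)-\sigma(\theta-\eta)>\epsilon$, so that the second kind is bad. Since $\sigma'>1/6$ on $[-1,1]$, this holds for $\eta=6\epsilon$ and every $\theta\in[0,1]$.

We use the following form of the matrix-tree theorem.

**Lemma 1 (Tree formula [12]).** Let $P$ be a nonnegative $M\times M$ matrix with row sums below 1, and put $P(s,\partial)=1-\sum_{s'}P(s,s')$. Weight a directed forest by the product of its edge probabilities. Then $\det(I-P)$ is the total weight of the spanning trees directed to $\partial$. The $(s,s')$ entry of $\operatorname{adj}(I-P)$ is the total weight of the spanning forests with roots $\partial$ and $s'$ in which $s$ leads to $s'$.

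Thus, for a vector $z$, each coordinate of $(I-P)^{-1}z$ is a ratio of two polynomials in the numbers $P(s,s')$, $P(s,\partial)$ and $z(s)$. Both are homogeneous of degree $M$ and have nonnegative coefficients. If all these numbers have the form $a\sigma(y)+b(1-\sigma(y))$ with $a,b\ge0$, then
$$\big((I-P)^{-1}z\big)(s)=\frac{U_{s,z}(e^y)}{Q(e^y)}.\tag{1}$$
Here $U_{s,z}$ and $Q$ have nonnegative coefficients and degree at most $M$, and $Q$ does not depend on $s$ or $z$. For any nonzero polynomial $U$ of this kind, $\log U(e^y)$ is convex in $y$, with slope in $[0,M]$.

For a function $\varphi$ and a random variable $Z$, define the Jensen gap
$$D_\varphi^Z(\theta):=\mathbb E\varphi(\theta+Z)-\varphi(\theta+\mathbb EZ).$$

**Lemma 2 (Average Jensen gap).** If $\varphi$ is smooth and convex and $|Z|\le h$, then
$$\int_a^bD_\varphi^Z(\theta)\,d\theta\le\tfrac12\operatorname{Var}(Z)\,\big(\varphi'(b+h)-\varphi'(a-h)\big).$$

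*Proof.* With $\bar Z=\mathbb EZ$, Taylor's formula gives
$$D_\varphi^Z(\theta)=\mathbb E\Big[(Z-\bar Z)^2\int_0^1(1-t)\,\varphi''\big(\theta+\bar Z+t(Z-\bar Z)\big)\,dt\Big].$$
Integrate over $\theta$ first. $\square$

The next lemma attaches one convex function to a machine. All instances share this function.

**Lemma 3 (Common denominator).** Fix an $M$-state machine and $T\ge1$. Put $\tau=\log(4T)$ and $L'=L-\log4\ge L/2$. There is a smooth convex $\varphi$ with $0\le\varphi'\le M$ and the following property. If the machine has error probability at most $\delta$ and takes at most $T$ expected samples on $\mathcal I(\theta,\eta)$, then there is an $f:\mathbb R\to\mathbb R$ such that

1. $f+\varphi$ is convex, with slope at most $M$;
2. $f\le\tau$ everywhere;
3. $f(\theta)\ge0$ and $f(\theta)-f(\theta-\eta)\ge L'$.

*Proof.* Fix $j\le k$. Modify epoch $j$ by aborting it with probability $1/(4T)$ after each step that does not accept. Let $a_{j,y}(s)$ be the probability that a trial of the modified epoch ends in acceptance, when it begins in state $s$ with an arm of logit $y$.

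Apply (1), taking for $P$ the transitions that keep the arm and do not abort, and for $z$ the one-step acceptance probabilities. The numbers $a_{j,y}(s)$ then have a common denominator $Q_j(e^y)$. Define
$$\varphi(y)=\frac1k\sum_{j=1}^k\log Q_j(e^y).$$
This function depends only on the machine and $T$.

Now run the machine on $\mathcal I(\theta,\eta)$. Let $E_j$ be the event that none of the first $j-1$ accepted arms is bad. Let $\nu_j(s)$ be the expected number of trials of the modified epoch $j$ that begin in state $s$, counted on $E_j$. Set
$$F_j(y)=\sum_s\nu_j(s)\,a_{j,y}(s),\qquad f=\frac1k\sum_{j=1}^k\log F_j.$$

A fresh arm is independent of the past. Hence $\rho F_j(\theta)$ is the probability that $E_j$ holds and the modified epoch accepts an arm of logit $\theta$. An abort has probability at most $T/(4T)$, so $\rho F_j(\theta)\ge1-\delta-\frac14\ge\frac12$. In particular $F_j$ is not identically zero, and (1) gives item 1.

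The modified epoch has at most $4T$ steps in expectation. So $\sum_s\nu_j(s)\le4T$, which gives item 2.

Finally, $(1-\rho)F_j(\theta-\eta)$ is at most the probability that the first bad acceptance is the $j$-th. Thus $\sum_jF_j(\theta-\eta)\le2\delta$. By concavity of the logarithm, $f(\theta-\eta)\le\log\frac{2\delta}k$. Together with $f(\theta)\ge\log\frac1{2\rho}$, this gives item 3. $\square$

**Theorem 4 (Lower bound for Q-IK).** Any machine that solves Q-IK for $\lambda=1/2$ has $M\ge L/(12\epsilon)$.

*Proof.* Use $\mathcal I(0,6\epsilon)$. Lemma 3 gives $f'\le M$, so $6\epsilon M\ge L'\ge L/2$. $\square$

A machine for Q-IU must succeed at every $\theta$. This forces $\varphi$ to curve throughout an interval, while its slope can rise by only $M$ in total.

**Theorem 5 (Lower bound for Q-IU).** Any $M$-state machine that solves Q-IU with sample complexity at most $T$ satisfies
$$M\ge\max\Big\{\frac{L}{12\epsilon},\ \frac{L^2}{72\,\epsilon^2\,(L+4\log(4T))}\Big\}.$$

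*Proof.* The first bound is Theorem 4. For the second, let $v>0$, and let $Z_0$ have mean zero and take the values $-\eta$ and $v$. Then $\operatorname{Var}Z_0=\eta v$. Convexity of $f+\varphi$ gives
$$f(\theta)\le\frac{v f(\theta-\eta)+\eta f(\theta+v)}{\eta+v}+D_\varphi^{Z_0}(\theta).$$
By item 3 of Lemma 3,
$$f(\theta+v)\ge\frac{vL'}{\eta}-\Big(1+\frac v\eta\Big)D_\varphi^{Z_0}(\theta).\tag{2}$$

Take $\eta=6\epsilon$. By item 2, the right side of (2) is at most $\tau$ for every $\theta\in[0,1]$. The function $\varphi$ is the same for all $\theta$, so we may integrate and apply Lemma 2:
$$\tau\ge\frac{vL'}\eta-\frac{v(\eta+v)}2M.$$
Choosing $v=2\eta\tau/L'$ gives $M\ge L'^2/(\eta^2(L'+2\tau))$. This is increasing in $L'$, and $L'\ge L/2$. $\square$

For the sharp constant, we consider sequences of parameters with
$$L\to\infty,\qquad \epsilon M/L\to\infty,\qquad \epsilon^{3/2}M/L\to0.\tag{3}$$
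These conditions force $\epsilon\to0$.

**Theorem 6 (Sharp lower bound for Q-IU).** Under (3), $\log T^*(M)\ge(1-o(1))\dfrac{L^2}{6\epsilon^2M}$.

*Proof Sketch.* Theorem 5 uses the memory limit only within trials. The same states must also carry information between trials. This gives a second convex function and doubles the bound. The constant is $\int_{\mathbb R}\sigma'(\theta)^2d\theta=1/6$. The full proof is in Section A. $\square$

## 4 ALGORITHMS FOR THE Q-IK PROBLEM

All our machines are built from a gambler's-ruin test of the kind used in [7], which we call a *ladder*. Fix $\gamma\in(0,1/4]$; unless stated otherwise, $\gamma=1/4$. Put
$$p(\mu)=\gamma+(1-2\gamma)\mu,\qquad \ell(\mu)=\log\frac{p(\mu)}{1-p(\mu)}.$$
On $[0,1]$ we have $2\le\ell'\le1/\gamma$.

**Algorithm 1: Ladder$(c,J,i)$**, with center $c\in[0,1]$ and starting position $i$.

1. While $0<i<J$, sample a reward $R$. Increase $i$ by one with probability $p(R)(1-p(c))$, decrease it by one with probability $(1-p(R))p(c)$, and otherwise leave it unchanged.
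2. The arm *passes* if $i=J$.

**Lemma 7 (Properties of Ladder).** Let the arm have mean $\mu$, and put $r=e^{\ell(c)-\ell(\mu)}$.

(a) Ladder$(c,J,1)$ is passed with probability $A(\mu)=1/\sum_{i=0}^{J-1}r^i$, which increases with $\mu$. Its expected number of samples is at most $J/\gamma^2$. It is also at most $2/(c-\mu)$ if $\mu<c$, and at most $2JA(\mu)/(\mu-c)$ if $\mu>c$.

(b) If $\mu'<\mu\le c$ and $\eta=\ell(\mu)-\ell(\mu')$, then $A(\mu')\le(1+J\eta)e^{-(J-1)\eta}A(\mu)$.

(c) Ladder$(c,2J,J)$ is passed with probability $1/(1+r^J)$. Its expected number of samples is at most $\min\{2J^2/\gamma^2,\ 2J/|\mu-c|\}$.

The proof is in Section B.

A long ladder is slow on arms near its center. We therefore precede it with a short ladder whose center is higher. Decreasing thresholds were used earlier by Grossman and Moshkovitz [14]. If $\lambda\le\epsilon$, every arm can be accepted, so assume $\lambda>\epsilon$. "FM" stands for "finite memory".

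**Algorithm 2: FM-Q-IK.** Set $H=\lceil6\epsilon^{-1}\log L\rceil$ and $J=\lceil3L/\epsilon\rceil$. For each drawn arm:

1. Run Ladder$(\lambda-\epsilon/3,H,1)$. Discard the arm if it fails.
2. Run Ladder$(\lambda-2\epsilon/3,2J,J)$. Accept the arm if it passes, and discard it otherwise.

**Theorem 8 (Theoretical performance of FM-Q-IK).** FM-Q-IK solves Q-IK with $O(L/\epsilon)$ states and $O\big(\frac k{\epsilon^2}(\frac1\rho+\log\frac k\delta)\big)$ expected samples.

The proof is in Section C.

**Remark:** In the worst case over $\lambda$, the number of states is order-optimal by Theorem 4, and the number of samples is order-optimal by [1, Theorem 2]. With a known threshold, there is no trade-off between the two.

## 5 ALGORITHMS FOR THE Q-IU PROBLEM

The machine works through a list of ladders with centers $c_1\ge\dots\ge c_B$ and lengths $J_1,\dots,J_B$. A coarse grid of centers saves states. The price is a wait until some arm passes a ladder centered above its mean. A related chain of small tests was used for bias estimation in [10].

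**Algorithm 3: FM-Q-IU**, with a parameter $W\ge1$. Start each epoch with $b=1$, and repeat:

1. Run Ladder$(c_b,J_b,1)$ on a fresh arm. If it passes, accept it and end the epoch.
2. Otherwise, increase $b$ by one with probability $1/W$.
3. If $b>B$, accept the arm and end the epoch. Otherwise, discard it.

This machine has $\sum_b(J_b-1)$ states. In one epoch, it uses each ladder at most $W$ times in expectation. Let $A_b(\mu)$ be the pass probability of ladder $b$.

**Lemma 9 (Correctness of FM-Q-IU).** Suppose that $\lambda>\epsilon$ and that some index $b^*$ satisfies
$$\prod_{b\le b^*}\big(1+\rho WA_b(\lambda)\big)\ge\frac{3k}\delta,\tag{4}$$
$$A_b(\lambda-\epsilon)\le\max\Big\{\frac{e^{-L}}3A_b(\lambda),\ \frac{\delta}{3kBW}\Big\}\quad\text{for all }b\le b^*.\tag{5}$$
Then each epoch accepts a bad arm with probability at most $\delta/k$.

*Proof.* A fresh arm passes ladder $b$ with some probability $\alpha\ge\rho A_b(\lambda)$. Once this ladder is reached, the machine moves beyond it with probability $\frac{1-\alpha}{W\alpha+1-\alpha}\le\frac1{1+W\alpha}$. By (4), the epoch goes beyond $b^*$ with probability at most $\delta/(3k)$.

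Let $n_b\le W$ be the expected number of uses of ladder $b$. At most one arm passes in an epoch, so $\sum_bn_b\rho A_b(\lambda)\le1$. By (5), a bad arm passes some ladder $b\le b^*$ with probability at most
$$\sum_{b\le b^*}n_bA_b(\lambda-\epsilon)\le\frac{e^{-L}}{3\rho}+\frac\delta{3k}=\frac{2\delta}{3k}.\qquad\square$$

**Theorem 10 (Theoretical performance of FM-Q-IU).** With suitable parameters, FM-Q-IU solves Q-IU with any one of the following guarantees.

(a) For any $T\ge T_0$, it uses at most $T$ expected samples and at most $\frac{5L}\epsilon+\frac{200L^2}{\epsilon^2\log T}$ states.

(b) It uses $O\big(\frac{kL}{\rho\epsilon^2}\log\frac{k}{\rho\delta\epsilon}\big)$ expected samples and $O(L^2/\epsilon^2)$ states.

(c) Under (3), it uses at most $M$ states and at most $\exp\big((1+o(1))\frac{L^2}{6\epsilon^2M}\big)$ expected samples.

The parameters and the proof are in Section D. Combining Theorems 5, 6 and 10, and noting that $\log T_0\ge10L$, gives our main result.

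**Corollary 11 (State–sample trade-off for Q-IU).** With universal constants, for all $T\ge T_0$,
$$M^*(T)=\Theta\Big(\frac L\epsilon+\frac{L^2}{\epsilon^2\log T}\Big).$$
Under (3),
$$\log T^*(M)=(1+o(1))\frac{L^2}{6\epsilon^2M}.$$

**A version holding two arms.** The restriction to one arm is essential, because a second arm can serve as the ladder's center. Suppose the machine may hold two arms and choose which one to sample.

**Theorem 12 (Two arms).** Such a machine solves Q-IU with $O(L/\epsilon)$ states and $O\big(\frac{k^2L^2}{\rho\delta\epsilon^2}\big)$ expected samples.

The proof is in Section E.

## 6 FINITE-ARMED ALGORITHMS

Now let there be $n$ arms, and let $\lambda$ be the $m$-th largest mean. The problems with known and unknown $\lambda$ are called Q-FK and Q-FU. As in the finite-armed algorithms of [1], each draw is uniform among the arms not yet accepted. The machine sees rewards, but not arm identities.

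**Corollary 13 (Q-FK and Q-FU).** Let $k\le m\le n/4$ and $\rho=m/n$.

(a) In the worst case over $\lambda$, Q-FK needs $\Omega(L/\epsilon)$ states. With $O(L/\epsilon)$ states, it can be solved in $O\big(\frac1{\epsilon^2}(n\log\frac{m+1}{m+1-k}+k\log\frac k\delta)\big)$ expected samples, which is the bound of [1].

(b) For Q-FU, the first formula of Corollary 11 holds for all $T\ge T_0^2$. The second holds under (3) if $2k\le m$.

*Proof.* For the lower bounds, take $m$ arms of logit $\theta$ and $n-m$ of logit $\theta-\eta$. On $E_j$, the draws of epoch $j$ are i.i.d., and have logit $\theta$ with probability $\rho_j=\frac{m-j+1}{n-j+1}\le\rho$. Replacing $\rho$ by $\rho_j$ in epoch $j$ preserves the bounds $F_j(\theta)\ge\frac1{2\rho}$ and $\sum_jF_j(\theta-\eta)\le2\delta$. So Theorems 4–6 hold.

For the upper bounds, our machines restart at each epoch. Their analysis uses only a lower bound on the probability of drawing an arm with mean at least $\lambda$. In epoch $j$ this probability is at least $\frac{m-j+1}n\ge\rho/k$. Running the machines with $\rho/k$ in place of $\rho$ at most doubles $L$ and at most squares $T_0$. If $2k\le m$, we may use $\rho/2$, which adds only $\log2$ to $L$.

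Finally, by Section C, epoch $j$ of FM-Q-IK takes $O\big(\epsilon^{-2}(\frac n{m-j+1}+L)\big)$ expected samples. Summing over $j$ gives (a), since $\log\frac nm\le\frac n{m-j+1}$. $\square$

## 7 CONCLUSION

For algorithms that hold one arm, we determined the number of states needed for quantile exploration up to constants, at every sample budget above $T_0$. A known threshold allows the fewest states and the fewest samples at once. An unknown threshold forces an exponential trade-off, whose leading constant is $1/6$ in regime (3).

Two refinements remain open. We have not determined the leading constant when $M$ is of order $L/\epsilon^{3/2}$ or larger. For budgets below $T_0$, Theorems 5 and 10(b) leave logarithmic gaps.

# Supplementary Materials

## A PROOF OF THEOREM 6

Fix $c>0$ and put $\tau=cL^2/(\epsilon^2M)$. Suppose that, along a subsequence, some $M$-state machine solves Q-IU with sample complexity at most $T=e^\tau/4$. We show that $c\ge1/6$. By (3),
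$$\epsilon\tau/L\to0,\qquad L/\tau\to0,\qquad \epsilon M/\tau\to0.\tag{6}$$

**Step 1: a function of two variables.** Fix $\mathcal I(\theta,\eta)$ and keep the notation of Lemma 3. Let $\pi_j(s)$ be the probability that $E_j$ holds and epoch $j$ starts in state $s$. Start the modified epoch $j$ from the sub-probability law $\pi_j$, but give *every* drawn arm logit $x$. Let $\nu_{j,x}(s)$ be the expected number of trials that begin in $s$. Define
$$g(x,y)=\frac1k\sum_{j=1}^k\log\sum_s\nu_{j,x}(s)\,a_{j,y}(s).$$

The states of this epoch form an $M$-state chain that stops at an acceptance or abort. The number $\nu_{j,x}(s)$ is $\pi_j(s)$ plus the expected number of unaborted discards leading to $s$. By (1), it is a polynomial in $e^x$ with nonnegative coefficients, divided by some $\tilde Q_j(e^x)$ that does not depend on $\pi_j$ or $s$.

Put $\Phi(x)=\frac1k\sum_j\log\tilde Q_j(e^x)$. Like $\varphi$, it is convex, has slope in $[0,M]$, and does not depend on the instance.

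**Claim.** (i) $g(\theta,y)\ge f(y)-4\eta M$ for all $y$. (ii) $g(x,y)+\Phi(x)+\varphi(y)$ is jointly convex. (iii) $g\le\tau$, and $g(x,x)\le0$ for all $x$.

*Proof.* For (i), compute $\nu_j$ from the $2M$-state chain that records the machine's state and the kind of arm held. Raising the logit of the second kind from $\theta-\eta$ to $\theta$ turns $\nu_j$ into $\nu_{j,\theta}$. This multiplies that kind's success and failure probabilities by factors in $[e^{-\eta},e^\eta]$. The same is therefore true of every transition, exit and discard probability. The numerator and denominator in the tree formula have degree $2M$ and nonnegative coefficients. Hence $\nu_{j,\theta}(s)\ge e^{-4\eta M}\nu_j(s)$.

For (ii), the function is an average of logarithms of polynomials in $(e^x,e^y)$ with nonnegative coefficients. These polynomials are nonzero by (i).

For (iii), $\sum_s\nu_{j,x}(s)\le4T$ because of the aborts, and $\sum_s\nu_{j,x}(s)a_{j,x}(s)$ is a probability of acceptance. $\square$

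**Step 2: one interval.** Fix a compact interval $I$ and a constant $0<\beta<\min_I\sigma'$. Put
$$\eta=\frac\epsilon\beta,\qquad h=\frac{\eta\tau}{L'},\qquad w=\sqrt{\frac{\epsilon M}\tau},\qquad v=2wh.$$
For small $\epsilon$, we have $\sigma(\theta)-\sigma(\theta-\eta)>\epsilon$ for all $\theta\in I$. By (6), the quantities $h$, $\eta/h$, $w$ and $\eta M/(w\tau)$ all tend to zero.

Let $(Z_1,Z_2)$ equal $(-h,h)$ with probability $w$, and $(\frac{wh}{1-w},\frac{wh}{1-w})$ otherwise. Its mean is $(0,v)$, and each coordinate has variance at most $wh^2/(1-w)$. Parts (ii) and (iii) of the claim give
$$g(\theta,\theta+v)\le w\tau+D_\Phi^{Z_1}(\theta)+D_\varphi^{Z_2}(\theta).$$
Combine this with part (i) and (2), noting that $vL'/\eta=2w\tau$. For every $\theta\in I$,
$$w\tau-4\eta M\le\Big(1+\frac v\eta\Big)D_\varphi^{Z_0}(\theta)+D_\Phi^{Z_1}(\theta)+D_\varphi^{Z_2}(\theta).$$

Eventually $|Z_0|,|Z_1|,|Z_2|\le h$. Let $\Delta_I$ be the increase of $\varphi'+\Phi'$ over $I$ enlarged by $h$ on both sides. Integrating over $I$ and applying Lemma 2 gives
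$$(1-o(1))\,|I|\,w\tau\le\Big(\frac{v(\eta+v)}2+\frac{wh^2}{2(1-w)}\Big)\Delta_I=(1+o(1))\frac{wh^2}2\Delta_I.$$
Therefore
$$\Delta_I\ge(2-o(1))\frac{|I|\tau}{h^2}=(2-o(1))\frac{|I|\beta^2M}c.$$

**Step 3: summing.** Take finitely many disjoint compact intervals $I_i$, with constants $\beta_i$ as above. Their enlargements are eventually disjoint, so $\sum_i\Delta_{I_i}\le2M$. It follows that $c\ge\sum_i|I_i|\beta_i^2$. Taking the supremum over all such choices gives
$$c\ge\int_{\mathbb R}\sigma'(\theta)^2d\theta=\int_0^1\mu(1-\mu)\,d\mu=\frac16.\qquad\square$$

## B PROOF OF LEMMA 7

The position moves up with probability $u=p(\mu)(1-p(c))$ and down with probability $d=(1-p(\mu))p(c)$. We have $u,d\ge\gamma^2$, $d/u=r$ and $u-d=(1-2\gamma)(\mu-c)$.

(a) Let $G_i$ be the expected number of samples taken at position $i$, with $G_J=0$. Counting the crossings of each edge gives $uG_i-dG_{i+1}=A$ for $1\le i<J$, and $dG_1=1-A$. Hence $G_i=\frac Au\sum_{j=0}^{J-i-1}r^j$. The equation for $G_1$ gives the formula for $A$, and then $G_i\le1/u$. The other two bounds follow from Wald's identity, $(u-d)\sum_iG_i=JA-1$.

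(b) By (a), with sums over $0\le i<J$,
$$\frac{A(\mu')}{A(\mu)}=e^{-(J-1)\eta}\,\frac{\sum_ir^{-i}}{\sum_ir^{-i}e^{-i\eta}}.$$
Since $r\ge1$, both $r^{-i}$ and $e^{-i\eta}$ are nonincreasing in $i$. Chebyshev's sum inequality gives
$$\frac{\sum_ir^{-i}e^{-i\eta}}{\sum_ir^{-i}}\ge\frac1J\sum_ie^{-i\eta}\ge\frac{1-e^{-J\eta}}{J\eta}\ge\frac1{1+J\eta}.$$

(c) The pass probability is the gambler's-ruin formula. If $u\ge d$, the squared position gains at least $u+d\ge2\gamma^2$ per step in expectation, and it never exceeds $4J^2$. If $u<d$, reflect the ladder. This proves the first time bound. The second follows from Wald's identity. $\square$

## C PROOF OF THEOREM 8

The machine has fewer than $H+2J=O(L/\epsilon)$ states. Let $A_1,A_2$ be the pass probabilities of the two ladders, and let $A=A_1A_2$.

*Correctness.* By Lemma 7, $A_1(\lambda)\ge1-e^{-2\epsilon/3}\ge\epsilon/2$. For $\mu\ge\lambda$, we have $A(\mu)\ge A_1(\lambda)/2\ge\epsilon/4$. For a bad arm, $A(\mu)\le A_1(\lambda)e^{-2J\epsilon/3}\le A_1(\lambda)e^{-2L}$. Trials are i.i.d., so an accepted arm is bad with probability at most $2e^{-2L}/\rho\le\delta/k$. A union bound over the epochs completes this part.

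*Sample complexity.* We claim that a trial on an arm of mean $\mu$ has expected length
$$O\big(1/\epsilon+LA(\mu)/\epsilon^2\big).\tag{7}$$

For the first ladder, there are two cases.

- If $\mu\le\lambda-\epsilon/3-\epsilon/48$, it costs at most $96/\epsilon$.
- Otherwise $\log r\le\epsilon/12$, so $A_1\ge L^{-1/2}/H$. Also $A_2\ge1/2$. The cost is at most $16H\le32H^2\sqrt L\,A=O(LA/\epsilon^2)$.

The second ladder is reached with probability $A_1$. Again there are two cases.

- If $\mu\ge\lambda-\epsilon/2$, it contributes at most $12JA_1/\epsilon\le24JA/\epsilon$.
- Otherwise the first ladder has $\log r\ge\epsilon/3$, so $A_1\le\frac{e^{\epsilon/3}-1}{e^{H\epsilon/3}-1}=O(\epsilon/L^2)$. The contribution is at most $32J^2A_1=O(1/\epsilon)$.

This proves (7). The expected length of an epoch is the mean length of a trial divided by $\mathbb EA(\mu)$. If a draw has mean at least $\lambda$ with probability $\rho'$, then $\mathbb EA(\mu)\ge\rho'\epsilon/4$. An epoch therefore takes $O(\epsilon^{-2}(1/\rho'+L))$ expected samples. The theorem follows from $\rho'\ge\rho$ and $\log\frac1\rho\le\frac1\rho$. $\square$

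## D PROOF OF THEOREM 10

If $\lambda\le\epsilon$, there are no bad arms. So correctness only requires checking (4) and (5) for $\lambda>\epsilon$. The sample bounds below hold for every population.

For parts (a) and (b), give every ladder the length $J=1+\lceil4L/\epsilon\rceil\le5L/\epsilon$. Suppose $c_b\ge\lambda-\epsilon/2$. Apply Lemma 7(b) to the means $\lambda-\epsilon$ and $\lambda-\epsilon/2$, for which $\eta\in[\epsilon,2\epsilon]$. Since $A_b$ is increasing,
$$A_b(\lambda-\epsilon)\le(8L+2)e^{-4L}A_b(\lambda)\le\tfrac13e^{-L}A_b(\lambda).\tag{8}$$

**(a)** Take
$$B=\lceil8J/\log T\rceil\le J,\qquad c_b=1-\frac{b-1}B,\qquad W=3Je^{L+4J/B}.$$
Let $b^*$ be the last index with $c_b\ge\lambda$. Then (8) gives (5). Since $c_{b^*}-\lambda\le1/B$, we have $A_{b^*}(\lambda)\ge e^{-4J/B}/J$, which gives (4).

The expected number of samples is at most $16kBWJ\le48ke^LJ^3\sqrt T$. With $X=k/(\rho\delta\epsilon)$, we have $J\le X$ and $48ke^L\le X^2$. The number of samples is thus at most $X^5\sqrt T\le T$. The number of states is at most $BJ\le J+8J^2/\log T$.

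**(b)** Take as centers all multiples of $\epsilon/4$ in $[0,1]$, each repeated $K=\lceil\log_2(3k/\delta)\rceil$ times. Take $W=4/(\rho\epsilon)$. There are $O(KJ/\epsilon)=O(L^2/\epsilon^2)$ states.

Some center lies in $[\lambda-\epsilon/2,\lambda-\epsilon/4]$. Let $b^*$ be its last copy. Then (8) gives (5). Each of the $K$ copies has $A_b(\lambda)\ge1-e^{-\epsilon/2}\ge\epsilon/4$, which gives (4).

For the samples, fix a mean $\mu$ and apply Lemma 7(a).

- At most two centers satisfy $|c-\mu|<\epsilon/4$, and each costs at most $16J$.
- The centers $c\ge\mu+\epsilon/4$ cost at most $\sum_c2/(c-\mu)=O(\epsilon^{-1}\log\epsilon^{-1})$ in total.
- A ladder with $c_b\le\mu-\epsilon/4$ costs at most $8JA_b(\mu)/\epsilon$.

Each center is used at most $KW$ times per epoch in expectation, always on a fresh arm. So the first two cases contribute $O(KW(J+\epsilon^{-1}\log\epsilon^{-1}))$ per epoch. The third contributes at most $8J/\epsilon$, because at most one arm passes. Multiplying by $k$ gives the bound.

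**(c)** Fix $\gamma\in(0,1/4]$, and let $C_\gamma=\int_0^1d\mu/\ell'(\mu)$. Take
$$B=\Big\lfloor\frac{\epsilon M}{(1+2\gamma)C_\gamma L}\Big\rfloor,\qquad c_b=1-\frac{b-1}B,\qquad J_b=1+\Big\lceil\frac{(1+\gamma)L}{\epsilon\,\ell'(c_b)}\Big\rceil.$$
Put $V=L/(\epsilon B)$ and $W=e^{(1+2\gamma)V}$. By (3), $B\to\infty$ and $B=o(\epsilon^{-1/2})$. Hence $L$, $\log B$ and $\max_b\log J_b$ are all $o(V)$. By a Riemann sum, the number of states is $(1+\gamma+o(1))C_\gamma BL/\epsilon$, which is eventually at most $M$.

Let $b^*$ be the last index with $c_b\ge\lambda$, and consider $b\le b^*$.

If $c_b\le\lambda+1/(\gamma B)$, then $\ell'=(1+o(1))\ell'(c_b)$ on $[\lambda-\epsilon,c_b]$, uniformly in $\lambda$ and $b$. Lemma 7(b) gives
$$\frac{A_b(\lambda-\epsilon)}{A_b(\lambda)}\le O(L)\,e^{-(1+\gamma-o(1))L}\le\frac{e^{-L}}3$$
eventually. This case includes $b^*$. Since $c_{b^*}-\lambda\le1/B$, we also get $A_{b^*}(\lambda)\ge e^{-(1+\gamma+o(1))V}$, which gives (4).

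If $c_b>\lambda+1/(\gamma B)$, use $J_b-1\ge\gamma L/\epsilon$ and $\ell'\ge2$. Eventually,
$$A_b(\lambda-\epsilon)\le e^{-(J_b-1)(\ell(c_b)-\ell(\lambda))}\le e^{-2V}\le\frac\delta{3kBW}.$$
So (5) holds in both cases.

The expected number of samples is at most $kBW\max_bJ_b/\gamma^2$. Its logarithm is at most
$$(1+2\gamma+o(1))V=\big((1+2\gamma)^2C_\gamma+o(1)\big)\frac{L^2}{\epsilon^2M}.$$
As $\gamma\to0$, we have $C_\gamma\to\int_0^1\mu(1-\mu)\,d\mu=1/6$. Letting $\gamma$ tend to zero slowly enough completes the proof. $\square$

## E PROOF OF THEOREM 12

Put $J=\lceil L/\epsilon\rceil$ and $W=4e^L$. Each epoch starts with a freshly drawn *incumbent*, which plays duels against freshly drawn challengers.

A duel is a walk on $\{0,\dots,2J\}$ that starts at $J$. In each round, sample both arms and turn each reward $R$ into a bit with mean $p(R)$. Move up if only the challenger's bit is 1, and down if only the incumbent's bit is 1. The challenger replaces the incumbent if the walk ends at $2J$. After each duel, accept the incumbent with probability $1/W$.

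The machine stores the position, the arm to sample next, and one bit, so it has $O(J)$ states. A duel has the law of Ladder$(c,2J,J)$, where $c$ is the incumbent's mean. By Lemma 7(c), the expected number of samples is $O(kWJ^2)$, as claimed.

For correctness, assume $\lambda>\epsilon$ and put $\omega=e^{J\ell}$. A challenger of mean $\mu$ wins with probability $\omega(\mu)/(\omega(\mu)+\omega(c))$. This is Barker's rule [13]. Hence the incumbent's mean $X_t$ after $t$ duels is a reversible chain with invariant measure $\omega\,d\mathcal F$.

Let $\mathcal F_+$ be $\mathcal F$ conditioned on $[\lambda,1]$. As a measure, it is at most $\omega\,d\mathcal F/(\rho\,\omega(\lambda))$. By invariance, a chain started from $\mathcal F_+$ satisfies, for every $t$,
$$\mathbb P\{X_t<\lambda-\epsilon\}\le\frac{\omega(\lambda-\epsilon)}{\rho\,\omega(\lambda)}\le\frac{e^{-2L}}\rho.$$

In the actual chain, let $t_0$ be the first time with $X_t\ge\lambda$. Before $t_0$, a challenger of mean at least $\lambda$ wins with probability in $[1/2,1]$. Hence $\mathbb Et_0\le2/\rho$, and, given $t_0$, the law of $X_{t_0}$ is at most $2\mathcal F_+$.

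The number of duels is geometric with mean $W$ and is independent of the chain. It is less than $t_0$ with probability at most $\mathbb Et_0/W$. So an epoch accepts a bad arm with probability at most
$$\frac2{\rho W}+\frac{2e^{-2L}}\rho\le\frac\delta k.$$
A union bound over the $k$ epochs completes the proof. $\square$
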